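# Aligning Linear Maps under Hidden Rotations: A Sharp Diversity Threshold and Application to Network Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two models have correlated weight matrices, but every feature space of the second has been rotated by an unknown orthogonal map. We determine when the dependence can be detected and the rotations estimated, for Gaussian weights, any fixed architecture, and noise of the same order as the signal. Starting from the centralizer condition for task diversity of Cole, Lu, Xu and Zhang, we define a diversity number $\lambda$. If $\lambda<1$, both tasks are impossible. If $\lambda>1$, a spectral method performs both with $O(\log n)$ matrix multiplications, and we compute its limiting accuracy. For $K$ matrices with correlation $\rho$, the threshold is $K\rho^2=1$. We derive thresholds for recurrent, deep and attention architectures, and a spectral algorithm that matches Gaussian graphs exactly at constant noise.

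## 1 Introduction

The internal coordinates of a learned model are often defined only up to a rotation. This obstructs merging two transformers [23], comparing two recurrent networks [18], and testing whether one language model was derived from another [24]. If one side of a weight matrix is written in a known basis, the rotation on the other side is found by ordinary Procrustes analysis. If no basis is known, one faces problems such as recovering orthogonal matrices $U,U'$ from $A_1,\dots,A_K$ and

$$B_k=U\big(\rho A_k+\sqrt{1-\rho^2}\,Z_k\big)U'^T,\qquad k=1,\dots,K,\tag{1}$$

where the $Z_k$ are noise.

Guarantees for such problems are scarce. The alignment in [18] is computed by nonconvex optimization, and the rotation-robust test in [24] is validated empirically. The rigorous algorithms known to us need zero or vanishing noise. To our knowledge, the following question is open even for random weights.

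> In high dimension and at a constant noise level, when can hidden rotations be detected and estimated, and when can this be done efficiently?

Our starting point is an idea of Cole, Lu, Xu and Zhang [9] from in-context learning. If a pair $(P,Q)$ fixes every matrix in an invertible family by left and right multiplication, then $P$ lies in the centralizer of the ratios of those matrices. A family with trivial centralizer therefore determines the pair up to scale, while a simultaneously diagonalizable family does not. When $\rho=1$, this identifies $(U,U')$ in (1) by linear algebra.

We make this dichotomy quantitative. Every word in the matrices and their transposes gives a linear constraint on the rotations, and a word of length $\ell$ retains correlation $\rho^\ell$. A commuting family has polynomially many distinct words, whereas a diverse family has exponentially many. The threshold is the point where the growth of the words balances the decay of their squared correlations.

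### 1.1 Our contributions

1. **(Impossibility below the threshold):** For $\lambda<1$, no test is consistent and no estimator has nonvanishing overlap with a hidden rotation. The bounds are non-asymptotic; see Theorem 1.
2. **(Efficient alignment above the threshold):** For $\lambda>1$, the leading eigenpair of an explicit operator gives a consistent test and an estimator with positive overlap; see Theorem 2. For equal widths, a constant noise level can be tolerated exactly when the centralizer is trivial; see Proposition 1.
3. **(Application to network comparison):** We compute the threshold for several architectures (Corollary 1). We also show that entrywise features turn one weighted graph into a diverse family, which yields exact spectral matching for $\rho^2>1/2$ (Corollary 2).

### 1.2 Related work

**Diversity and alignment.** The centralizer condition comes from [9], and [8] bounds the probability that random matrices satisfy it. Neither treats noise that persists as the dimension grows. Schönemann [20] solved the two-sided Procrustes problem for one matrix. Exact equivalence of tuples can be decided efficiently [14], and [4] allows exponentially small errors. Database matching under unknown rotations is studied in [25].

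**Graph matching.** When the hidden map is a permutation of one Gaussian matrix, the statistical threshold is $\rho^2\sim4\log n/n$ [12]. The spectral method of [11] is guaranteed when $\sqrt{1-\rho^2}\lesssim1/\log n$. Non-spectral algorithms handle constant noise, by subgraph counting in Erdős–Rényi graphs [16] or by iterating from enumerated seeds in Gaussian graphs [10]. Both use the distinguished vertex basis, which a rotation destroys.

**Techniques.** Our lower bound combines the second moment method [5] with invariant theory, whose role in inference is developed in [15]. The resulting series is known in gauge theory, where its divergence is the Hagedorn transition [1, 19, 21]. Our upper bound borrows path expansions from community detection [17] and norm bounds for graph matrices from [2]. Lemma 3 is a version of Haagerup's inequality [13] for tensor products of dependent random matrices. Related norm estimates for Haar matrices appear in [6].

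## 2 Problem set-up

### 2.1 Correlated weights with hidden rotations

An **architecture** is a fixed connected multigraph $(V,E)$ with at least one edge. Loops are allowed and may be declared *symmetric*. A symmetric loop gives one arrow $a=\bar a$. Every other edge gives two opposite arrows $a$ and $\bar a$. Vertex $v$ has width $n_v=d_vn$, where the $d_v$ are fixed positive integers and $n\to\infty$.

An arrow $a:u\to v$ carries a matrix $A_a\in\mathbb R^{n_u\times n_v}$, with $A_{\bar a}=A_a^T$. Its entries are independent centered Gaussians of variance $(n_un_v)^{-1/2}$. For a symmetric loop the matrix is symmetric and the diagonal variance is doubled. Different edges are independent.

Each edge has a correlation $\rho_a=\rho_{\bar a}\in(0,1]$. Under the **planted law** $\mathbb P$, we observe $A$ and

$$B_a=U_u\big(\rho_aA_a+\sqrt{1-\rho_a^2}\,Z_a\big)U_v^T\qquad(a:u\to v),$$

where $Z$ is an independent copy of $A$ and the $U_v\in O(n_v)$ are independent Haar matrices. Under the **null law** $\mathbb Q$, $B$ is an independent copy of $A$.

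The error of a test is the sum of its two error probabilities. For a vertex $o$, the **overlap** of an estimate $X$ with $\|X\|_F=1$ is

$$\mathrm{ov}(X)=\langle X,U_o\rangle^2/n_o\in[0,1].$$

Our algorithm also covers non-Gaussian weights. Index $\mathbb R^{n_v}$ by pairs $(r,i)$, with *label* $r\in[d_v]$ and *site* $i\in[n]$. For sites $i\ne j$, let $g(i,j)$ list the entries $A_a((r,i),(r',j))$ over all arrows and labels, scaled to unit variance. Define $g'(i,j)$ in the same way from the matrices $U_u^TB_aU_v$.

In the **bounded variant**, the pairs $(g(i,j),g'(i,j))$ for $i<j$ are independent and have the same means and covariances as in the Gaussian model. In addition, all entries of $A_a$ and $U_u^TB_aU_v$ are at most $Cn^{-1/2}$ in absolute value.

### 2.2 Diversity

For a walk $w=a_1\cdots a_\ell$, write $A_w=A_{a_1}\cdots A_{a_\ell}$, $\rho_w=\prod_k\rho_{a_k}$ and $\bar w=\bar a_\ell\cdots\bar a_1$.

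**Definition 1.** Let $\Theta_{uv}=\sum_{a:u\to v}\rho_a^2$. The **diversity number** $\lambda$ is the largest eigenvalue of $\Theta$. We write $f$ for the corresponding positive unit eigenvector.

Thus $(\Theta^\ell)_{uv}$ is the sum of $\rho_w^2$ over walks of length $\ell$ from $u$ to $v$, and it is at most $\lambda^\ell$.

### 2.3 The spectral estimator

Without noise, $B_wU_o=U_oA_w$ for every closed walk $w$ at $o$. The solutions $X$ of $B_wX=XA_w$ are then $U_o$ times the centralizer of these $A_w$. With noise, we look for the $X$ that best aligns $B_wX$ with $XA_w$, after making the words asymptotically orthogonal.

Let $P_w(A)=I$ for an empty walk. For $a:u\to v$, set

$$P_{aw}(A)=A_aP_w(A)-\begin{cases}\sqrt{d_v/d_u}\;P_{w'}(A)&\text{if }w=\bar aw',\\0&\text{otherwise.}\end{cases}\tag{2}$$

These are the Wick polynomials of free probability. Unrolling (2) gives a sum over ways to delete disjoint adjacent pairs $a\bar a$, which shows that $P_{\bar w}=P_w^T$. Hence

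$$M_\ell(X)=\sum_{w:o\to o,\ |w|=\ell}\rho_w\,P_w(B)\,X\,P_w(A)^T$$

defines a symmetric operator on $\mathbb R^{n_o\times n_o}$. Our estimator $\widehat X$ is its leading unit eigenvector.

## 3 Main results

### 3.1 Below the threshold

**Theorem 1.** *Suppose that $\lambda<1$ in the Gaussian model, and let $\Gamma=\exp\big(|V|\lambda/(1-\lambda)^2\big)$. For all widths, every test has error at least $1/(4\Gamma)$, and every estimator satisfies*

$$\mathbb E_{\mathbb P}\,\mathrm{ov}(X)\le\frac1{n_o}\sqrt{\frac{\Gamma}{1-\lambda}}.$$

No restriction is placed on computation.

### 3.2 Above the threshold

For $\lambda>1$, define $\omega_o>0$ by

$$\frac1{\omega_o}=\sum_{p\ge0}\lambda^{-2p}\sum_{u\in V}(\Theta^p)_{ou}\,\frac{f_u^2\,d_o}{f_o^2\,d_u}.\tag{3}$$

For a single vertex, and for (1) with square matrices, $\omega_o=1-1/\lambda$.

**Theorem 2.** *Suppose that $\lambda>1$, in the Gaussian model or the bounded variant. Fix $\varepsilon>0$ and let $\ell$ be a sufficiently large even constant. With probability $1-o(1)$, the following hold.*

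1. *Under the planted law, for any choice of the rotations, $|\mathrm{ov}(\widehat X)-\omega_o|\le\varepsilon$.*
2. *The inequality $\|M_\ell\|>\lambda^{3\ell/4}$ holds under the planted law and fails under the null law.*

*An estimator and a test with these guarantees can be computed with $O(\log n)$ matrix multiplications of size $O(n)$.*

Detection, estimation and efficient estimation thus share one threshold, which does not depend on the widths. The next result relates it to the centralizer condition of [9].

**Proposition 1.** *In the Gaussian model, let all widths equal $n\ge2$ and all correlations equal $\rho$. Consider the linear system $X_uA_a=A_aX_v$, taken over all arrows $a:u\to v$.*

1. *If some vertex has two outgoing arrows, then almost surely the only solutions are $X_v\equiv cI$. In this case $\lambda\ge\sqrt2\rho^2$.*
2. *Otherwise there are non-scalar solutions, and $\lambda=\rho^2$.*

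So a trivial centralizer makes alignment possible for every $\rho>2^{-1/4}$. A nontrivial centralizer makes it impossible for every fixed $\rho<1$.

## 4 Application to network comparison

We first compare neural networks in which no layer has a known basis. An attention head has a query–key space and a value–output space, each joined to the residual stream by two matrices. We also consider two embeddings of the same data that reveal only the matrices $A_kA_k^T$ and $B_kB_k^T$, where the columns of $A_k$ and $B_k$ embed class $k$.

**Corollary 1.** *With Gaussian weights and common correlation $\rho$, consistent testing and estimation with nonvanishing overlap are efficiently achievable if the value below exceeds $1$. Both are impossible if it is less than $1$.*

| Setting | Architecture | $\lambda$ |
|---|---|---|
| $K$ maps as in (1) | $K$ parallel edges | $K\rho^2$ |
| $K$ symmetric matrices | $K$ symmetric loops | $K\rho^2$ |
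| One recurrent matrix | One ordinary loop | $2\rho^2$ |
| $L$ consecutive layers | Path with $L$ edges | $2\rho^2\cos\frac{\pi}{L+2}$ |
| $H$ heads on one residual stream | Star with $2H$ double edges | $\sqrt{8H}\,\rho^2$ |
| $K$ class covariances | Star with $K$ edges | $\sqrt K\,\rho^2$ |

*Proof.* Each value is the largest eigenvalue of $\Theta$. In the last row, Theorem 1 applies because the covariances are functions of $(A,B)$. Theorem 2 applies because $M_\ell$ at the center of the star depends only on the covariances. ∎

We next compare weighted graphs. One symmetric matrix is not diverse, so a general rotation cannot be found at constant noise. A permutation, however, also commutes with entrywise functions, and these supply further matrices.

**Corollary 2.** *Let $G,G'$ be symmetric $n\times n$ matrices with zero diagonal. Suppose the pairs $(G_{ij},G'_{ij})$, $i<j$, are independent pairs of standard Gaussians with fixed correlation $\rho\in(1/\sqrt2,1)$. Given $G$ and $\Pi G'\Pi^T$, one leading-eigenvector computation followed by rounding returns the permutation matrix $\Pi$ with probability $1-o(1)$, in $O(n^3\log n)$ operations.*

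This raises the noise tolerated by spectral matching from $O(1/\log n)$ [11] to a constant. The non-spectral algorithm of [10] reaches smaller $\rho$, with a running-time exponent that depends on $\rho$.

## 5 Proofs of main results

We prove Theorems 1 and 2 here. The remaining statements and the auxiliary lemmas are proved in the appendices.

**Proof of Theorem 1.** Since $\rho_a^2\le\lambda<1$, the planted law given $U$ has a density $L_U$ with respect to $\mathbb Q$. Write $U\cdot A=(U_uA_aU_v^T)_a$. For $m=(m_e)_{e\in E}$, let $\mathcal H_m$ be the set of orthonormal Hermite polynomials of degree $m_e$ in the matrix on each edge $e$. Mehler's formula gives

$$L_U=\sum_m\rho^m\sum_{h\in\mathcal H_m}h(B)\,h(U\cdot A),\qquad \mathbb E_{\mathbb Q}L_UL_{U'}=\sum_m\rho^{2m}\chi_m(U^{-1}U').$$

Here $\rho^m=\prod_e\rho_e^{m_e}$, and $\chi_m$ is the character of $\prod_vO(n_v)$ on the span of $\mathcal H_m$. This representation is isomorphic to the homogeneous polynomials of multidegree $m$. The second series converges absolutely because $\chi_m(I)$ grows polynomially in $m$.

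The Haar average of $\chi_m(U)$ is the dimension of the invariant polynomials of multidegree $m$. The average of $(\operatorname{Tr}U_o)^2\chi_m(U)$ is the dimension of the equivariant polynomial maps of that multidegree into $\mathbb R^{n_o\times n_o}$, on which $U_o$ acts by conjugation.

By the first fundamental theorem of invariant theory [22], the invariant tensors of an orthogonal group are spanned by pairings of indices. Apply this at every vertex. The invariants are then spanned by products of traces $\operatorname{Tr}A_w$ of nonempty closed walks. The equivariant maps are spanned by such products multiplied by one matrix $A_w$, where $w:o\to o$ may be empty. Counting these spanning sets gives, for $L=\mathbb E_UL_U$,

$$\mathbb E_{\mathbb Q}L^2\le\prod_{w\text{ closed},\ |w|\ge1}\frac1{1-\rho_w^2}\le\exp\Big(\frac1{1-\lambda}\sum_{\ell\ge1}\operatorname{Tr}\Theta^\ell\Big)\le\Gamma.$$

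Likewise, for $J=\mathbb E_U[L_U\,U_o\otimes U_o]$,

$$\mathbb E_{\mathbb Q}\|J\|_F^2=\sum_m\rho^{2m}\,\mathbb E_U\big[(\operatorname{Tr}U_o)^2\chi_m(U)\big]\le\Gamma\sum_{\ell\ge0}(\Theta^\ell)_{oo}\le\frac\Gamma{1-\lambda}.$$

If a test has error $\delta$, Cauchy–Schwarz on its rejection region gives $1-\delta\le\sqrt{\Gamma\delta}$. Hence $\delta\ge1/(4\Gamma)$. For an estimator with $\|X\|_F=1$,

$$\mathbb E_{\mathbb P}\langle X,U_o\rangle^2=\mathbb E_{\mathbb Q}\langle X\otimes X,J\rangle\le\sqrt{\Gamma/(1-\lambda)}.\qquad∎$$

We turn to Theorem 2. Replacing $B_a$ by $U_u^TB_aU_v$ conjugates $M_\ell$ by the isometry $X\mapsto U_o^TX$. We may therefore assume that every $U_v=I$. We treat $n_o\times n_o$ matrices as vectors, with the Frobenius inner product. The main step is to show that $M_\ell$ is close to rank one.

**Proposition 2.** *Let $\lambda>1$. There are constants $C,\beta>0$ and $\nu<\lambda$, independent of $\ell$, such that for every fixed even $\ell\ge2$ the following hold with probability $1-o(1)$. Under the null law, $\|M_\ell\|\le C\ell^2\lambda^{\ell/2}$. Under the planted law,*

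$$\|M_\ell-\beta\lambda^\ell\psi\psi^T\|\le C\ell^3\nu^\ell$$

*for a random vector $\psi$. Moreover, in probability, $\langle\psi,I/\sqrt{n_o}\rangle\to1$ and $\|\psi\|^2$ tends to the sum of the terms $p<\ell$ in (3).*

**Proof of Theorem 2.** The ratio $\ell^3\nu^\ell/\lambda^\ell$ tends to zero as $\ell$ grows. For large $\ell$, the Davis–Kahan theorem therefore places $\widehat X$ arbitrarily close to $\pm\psi/\|\psi\|$, whose overlap is arbitrarily close to $\omega_o$. This proves the first claim, and the second follows from the two norm estimates.

Under the planted law, all other eigenvalues have modulus at most half the leading one. So $O(\log n)$ power iterations from a Gaussian start approximate the leading eigenpair to within $o(1)$. Under the null law, every Rayleigh quotient is below the test threshold. Each iteration uses a constant number of matrix multiplications. ∎

To prove Proposition 2, we expand products of matrices over sites. Write $Y\prec n^c$ if, for each $C$, there is a $C'$ such that $(\mathbb E\|Y\|^p)^{1/p}\le n^c(\log n)^{C'}$ for all large $n$ and $1\le p\le C\log n$. Such bounds multiply, by Hölder's inequality. We call $Y$ *negligible* if $Y\prec n^{-1/2}$.

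A *path* is a sequence of distinct sites. A **two-path sum** is a matrix obtained by summing over pairs of paths of fixed lengths. Each step contributes one entry of $A$ or $B$, with arrow and labels fixed in advance. The sites at certain marked *left* positions give the row index, and those at marked *right* positions give the column index. We split such a sum into boundedly many **terms** as follows.

* Fix which vertices of the two paths coincide.
* On each shared edge, write the product of the two entries as its mean plus a centered part, and choose one of the two. Let $F$ be the set of edges where the mean is chosen.
* Delete $F$ from the union of the paths, and *erase* the unmarked vertices that are then isolated.

Let $k$ be the number of shared vertices that are not erased. Let $s$ be the largest number of vertex-disjoint left-to-right paths in the remaining graph, with length zero allowed. In all our uses, every erased vertex is shared.

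**Lemma 1.** *Each term is $\prec n^{(2-k-s)/2}$.*

Let $S_w(A)$ be the product $A_w$ with its entrywise expansion restricted to distinct sites. For walks $x,y:o\to u$, let $\xi(x,y)$ be the product $n_u^{-1/2}B_xA_y^T$, restricted in the same way.

**Lemma 2.** *(i) We have $S_w\prec1$, and $P_w-S_w$ is negligible, for both $A$ and $B$.*

*(ii) In probability, $\langle\xi(x,y),\xi(x',y')\rangle\to0$ if $|x|+|y|\ne|x'|+|y'|$. If $|x|=|x'|$ and $|y|=|y'|$, the limit is $(d_o/d_u)\,\mathbf 1\{x=x',\,y=y'\}$.*

**Lemma 3.** *Let $c$ be a fixed tensor of order $2\ell$, and let*

$$T_c=n^{-\ell}\sum\Big\langle c,\ \bigotimes_{b=1}^\ell g'(i_{b-1},i_b)\otimes\bigotimes_{b=1}^\ell g(j_{b-1},j_b)\Big\rangle\,(e_{i_0}\otimes e_{j_0})(e_{i_\ell}\otimes e_{j_\ell})^T,$$

*where the sum is over pairs of paths with no common edge. Under either law, $\|T_c\|\le3(\ell+2)^2\|c\|_F$ with probability $1-o(1)$.*

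The loss in Lemma 3 is polynomial in $\ell$. An exponential loss would move the threshold.

**Proof of Proposition 2.** By Lemma 2(i), we may replace $P_w$ by $S_w$ in $M_\ell$. The result is a sum over pairs of paths of length $\ell$, one for $B$ and one for $A$. Their starting points are marked left and their endpoints right.

*Step 1: pairs with no common edge.* Fix the four labels at the ends of the paths. The corresponding block is a matrix $T_c$. A walk $w$ with interior vertices $v_1,\dots,v_{\ell-1}$ contributes $(d_{v_1}\cdots d_{v_{\ell-1}})^2$ entries to $c$, each equal to $\rho_w/(d_od_{v_1}\cdots d_{v_{\ell-1}})$. Hence $\|c\|_F^2=(\Theta^\ell)_{oo}/d_o^2$. The blocks form a $d_o^2\times d_o^2$ array, so Lemma 3 bounds this part by $3d_o(\ell+2)^2\lambda^{\ell/2}$.

*Step 2: pairs with a common edge.* If $F$ is empty, then $k\ge2$ and $s\ge1$, so the term is negligible. Under the null law the terms with $F\neq\emptyset$ vanish, which proves the null bound.

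Suppose that $F\ne\emptyset$. Then $F$ is a disjoint union of maximal segments, each lying on both paths. An endpoint of such a segment is either marked or has another edge, so it is not erased. Thus $k\ge2$, and the term is negligible unless $k=2$ and $s=0$.

The condition $k=2$ forces $F$ to be one segment containing all shared vertices. If the paths cross it in opposite directions, the beginning of one path joins the end of the other, and $s\ge1$. So only pairs that meet in one segment, crossed in the same direction, remain.

*Step 3: evaluating the remaining terms.* Let the segment have length $h\ge1$, and let it begin after $p$ steps of the first path and $p'$ steps of the second. If $\mathsf A,\mathsf B$ are the blocks of $A_a,B_a$ at a pair of sites, with $a:u\to v$, then

$$\mathbb E\,\mathsf BY\mathsf A^T=\rho_a(n_un_v)^{-1/2}\operatorname{Tr}(Y)\,I_{d_u}.$$

The mean is zero if the two blocks carry different arrows. So $w$ contributes only if

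$$w=x\,z\,x'=y\,z\,y',\qquad |x|=p,\quad|y|=p',\quad|z|=h.\tag{4}$$

An erased site at a vertex $v'$ contributes, together with its label, the factor $n_{v'}(1+O(1/n))$. Hence the contribution of $w$ is $1+O(1/n)$ times

$$\rho_w\rho_z\;\xi(x,y)\,\xi(\bar x',\bar y')^T,\tag{5}$$

with the two factors restricted to disjoint sets of sites.

Dropping that restriction adds two-path terms with $k\ge1$, multiplied by $O(1/n)$. These are negligible by Lemma 1, so we may use (5) as written.

*Step 4: shifted segments.* Let $p<p'$; the case $p>p'$ is symmetric. By (4), $a_{p'+b}=a_{p+b}$ for $1\le b\le h$. Thus $y$ determines $z$, and $(y,y')$ determines $w$. By Lemma 2(ii), the matrices (5) for different $w$ are asymptotically orthogonal. Their sum has squared Frobenius norm at most

$$d_o^2\sum_w\rho_w^2+o(1)\le d_o^2\lambda^\ell+o(1).$$

Summing over $(p,p',h)$, the shifted segments contribute at most $C\ell^3\lambda^{\ell/2}$.

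*Step 5: aligned segments.* If $p=p'$, then $x=y$, $x'=y'$, and $z$ is arbitrary. Put

$$\phi_{p,u}=\sum_{x:o\to u,\ |x|=p}\rho_x\,\xi(x,x).$$

By Lemma 2(ii), these vectors are asymptotically orthogonal, and $\|\phi_{p,u}\|^2\to(\Theta^p)_{ou}\,d_o/d_u\le d_o\lambda^p$. Also $\phi_{0,o}=I/\sqrt{n_o}$. The aligned terms add up to

$$\sum_{p+q<\ell}\ \sum_{u,v}(\Theta^{\ell-p-q})_{uv}\,\phi_{p,u}\phi_{q,v}^T.\tag{6}$$

Let $\chi=2$ if the architecture is bipartite and $\chi=1$ otherwise. Let $\mu\in[0,\lambda)$ bound the moduli of the eigenvalues of $\Theta$ other than $\pm\lambda$. By the Perron–Frobenius theorem, every nonzero summand of (6) satisfies

$$|(\Theta^h)_{uv}-\chi\lambda^hf_uf_v|\le\mu^h,\qquad h=\ell-p-q.$$

In the bipartite case we have used that $\ell$ is even, so that $h$ has the parity of the distance from $u$ to $v$. Now set

$$\psi=\sum_{p<\ell}\sum_u\lambda^{-p}\frac{f_u}{f_o}\phi_{p,u},\qquad\beta=\chi f_o^2,\qquad\nu=\max(\mu,\sqrt\lambda).$$

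Compare (6) with $\beta\lambda^\ell\psi\psi^T$. A pair $(p,q)$ with $p+q<\ell$ causes an error of at most $C\mu^{\ell-p-q}\lambda^{(p+q)/2}\le C\nu^\ell$. A pair with $p+q\ge\ell$ causes an error of at most $C\lambda^{\ell-(p+q)/2}\le C\nu^\ell$. There are $\ell^2$ pairs, and the norm bound follows. The limits for $\psi$ follow from the inner products of the $\phi_{p,u}$. ∎

## 6 Conclusion

We located the threshold for aligning Gaussian weights under hidden rotations, for every fixed architecture, and gave a spectral method that attains it. For equal widths, the centralizer condition decides whether constant noise can be tolerated, and the diversity number decides how much.

Several questions remain. We have not treated the critical case $\lambda=1$. The overlap $\omega_o$ is not optimal in general, since Proposition 1 gives exact recovery at $\rho=1$. Our model also assumes independent weights and orthogonal changes of basis. It would be valuable to extend the theory to trained weights and to general invertible changes of basis.

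## A Proofs for Sections 3 and 4

**Proof of Proposition 1.** Let $a\ne b$ be arrows leaving $o$. In any solution, $X_o$ commutes with $A_aA_a^T$ and $A_bA_b^T$. Almost surely both have simple spectrum. Their eigenbases differ by a Haar rotation, including when $b=\bar a$, so the second matrix has no zero entry in the eigenbasis of the first. Hence $X_o$ is scalar. Since all $A_a$ are invertible and the architecture is connected, every $X_v$ is the same scalar. Also $\lambda^2\ge(\Theta^2)_{oo}\ge2\rho^4$.

If no vertex has two outgoing arrows, the architecture is one symmetric loop or one edge between two vertices. Then $\lambda=\rho^2$. Non-scalar solutions are given by $A$ and by $(AA^T,A^TA)$, respectively. ∎

**Proof of Corollary 2.** The normalized Hermite polynomials satisfy $\mathbb E\,h_k(G_{ij})h_l(G'_{ij})=\rho^k\mathbf 1\{k=l\}$. Since $\rho^2/(1-\rho^2)>1$, we can fix $K$ with $\sum_{k=1}^K\rho^{2k}>1$.

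Approximate $h_1,\dots,h_K$ in $L^2$ by bounded centered step functions, orthonormalize these, and diagonalize their symmetric cross-covariance matrix. This gives bounded features with positive correlations $\rho_k$ and $\sum_k\rho_k^2>1$. Applied to the off-diagonal entries and divided by $\sqrt n$, they form the bounded variant with $K$ symmetric loops.

For the analysis take $\Pi=I$. Theorem 2 provides $X$ with $\|X\|_F=1$ and $|\operatorname{Tr}X|\ge c\sqrt n$, where $c=c(\rho)>0$. We round it by a standard seeded refinement.

Mark the entries with $|X_{ij}|\ge c/(2\sqrt n)$. There are at most $4n/c^2$ marks, and by Cauchy–Schwarz at least $c^2n/4$ are diagonal. Remove the marks in rows and columns that contain more than $D=\lceil64/c^4\rceil$ of them. The indicator matrix $\Sigma$ of the remaining marks satisfies $\|\Sigma\|\le D$ and $\operatorname{Tr}\Sigma\ge\delta n$, where $\delta=c^2/8$. There are $e^{O(n\log n)}$ possible matrices $\Sigma$.

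Fix one of them and let $R=G'\Sigma G$. Then $\mathbb ER_{ii}\ge\rho(\delta n-1)$, and $\mathbb ER_{ij}\le1$ for $i\ne j$. Let $Q$ be a partial permutation matrix with $r$ ones. The quantity $\langle Q,R\rangle$ is a Gaussian quadratic form with operator norm $O(1)$ and Frobenius norm $O(\sqrt{rn})$. By the Hanson–Wright inequality, it deviates from its mean by $\delta\rho rn/4$ with probability at most $2e^{-c'rn}$.

Take $r=\lceil C\log n\rceil$ with $C$ large, and apply a union bound over $\Sigma$ and $Q$. In the bipartite graph $\{(i,j):R_{ij}>\delta\rho n/2\}$, fewer than $r$ diagonal pairs are then missing, and no $r$ off-diagonal pairs form a matching. A maximum matching $\Sigma'$ therefore differs from $I$ in $O(\log n)$ entries.

Finally, with high probability and entrywise,

$$G'\Sigma'G=G'G+O(\log^2n)=\rho nI+O(\sqrt{n\log n}).$$

Thresholding at $\rho n/2$ returns the permutation. ∎

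## B Auxiliary lemmas

**Proof of Lemma 1.** We follow the trace argument of [2]. Let $\mathsf H$ be the graph that remains, with $N$ vertices. Up to a scalar factor, the term equals

$$Y=\sum_{\varphi\text{ injective}}\ \prod_{xy\in E(\mathsf H)}\eta_{xy}(\varphi x,\varphi y)\ e_{\varphi(\text{left})}e_{\varphi(\text{right})}^T,$$

where $\eta_{xy}(i,j)$ is a centered polynomial of degree at most two in $(g(i,j),g'(i,j))$. We claim that $Y\prec n^{(N-s)/2}$.

Color the sites independently and uniformly by the vertices of $\mathsf H$. Let $Y'$ keep the maps $\varphi$ for which each $\varphi x$ has color $x$. Then $Y$ is $N^N$ times the average of $Y'$, so it suffices to treat a fixed coloring.

Expand $\mathbb E\operatorname{Tr}(Y'Y'^T)^t$ over $2t$ maps, where consecutive maps agree alternately on the right and left vertices. In a nonzero summand, each image of an edge of $\mathsf H$ occurs at least twice as an image of that edge. Every vertex is marked or lies on an edge, so it has at most $t$ distinct images.

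The images of a left-to-right path with $b$ edges form a connected graph with at most $tb$ edges. Its $b+1$ vertices therefore have at most $tb+1$ images in total. Altogether at most $t(N-s)+s$ sites occur.

There are at most $(2t)^{2tN}$ coincidence patterns, and Hölder's inequality bounds each summand by $(Ct)^{Ct}$. Taking $t$ to be a large multiple of $\log n$ proves the claim.

Suppose the two paths have $h$ steps in total and $z$ vertices are erased. Then $N=h+2-k-2z$, and the scalar factor is $O(n^{z-h/2})$. Multiplying gives $n^{(2-k-s)/2}$. ∎

**Proof of Lemma 2.** (i) The claim in the previous proof, applied to a single path, gives $S_w\prec1$. The matrix $A_a-S_a$ is block diagonal over sites with blocks of bounded size, so it is negligible.

For $|w|=h\ge1$, expand $S_aS_w$ over paths $(i,j_0)$ and $(j_0,\dots,j_h)$, with $i$ marked left and $j_h$ marked right. The pairs in which $i$ is not on the second path give $S_{aw}$. The other terms with $F=\emptyset$ have $k=2$ and $s=1$, so they are negligible.

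One term remains, with $i=j_1$ and the mean taken on the shared edge. It vanishes unless $w=\bar aw'$, in which case it equals $(1-h/n)\sqrt{d_v/d_u}\,S_{w'}$. So the $S_w$ satisfy (2) up to negligible errors, and induction on $|w|$ completes the proof.

(ii) The inner product is $O(1/n)$ times a two-path sum with common endpoints and no marked vertices. By Lemma 1, only terms with $k=0$ survive. In such a term the common starting point is erased, so the first edges agree and lie in $F$. Continuing along the paths shows that they coincide and that every edge lies in $F$. This is impossible when the lengths differ.

When $|x|=|x'|$ and $|y|=|y'|$, the means vanish unless the arrows and labels agree. If the walk $x\bar y$ visits $v_0,\dots,v_h$, with $v_0=v_h=o$, the surviving term is asymptotic to

$$\frac1{n_u}\prod_{b=0}^hn_{v_b}\prod_{b=1}^h(n_{v_{b-1}}n_{v_b})^{-1/2}=\frac{d_o}{d_u}.\qquad∎$$

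**Proof of Lemma 3.** We first record a fact about tensor contractions. Take $2t$ copies of $c$. Fix some indices, and join the others in pairs through matrices of operator norm at most one, never joining a copy to itself. The resulting number has modulus at most $\|c\|_F^{2t}$. Indeed, fixing an index or absorbing one of the matrices does not increase a Frobenius norm. We may then merge tensors two at a time, contracting all their common indices and applying Cauchy–Schwarz.

Expand $\mathbb E\operatorname{Tr}(T_cT_c^T)^t$ over pairs of closed site walks, each made of $2t$ paths of length $\ell$. Fix such a pair, and let $m_e$ count its steps on the site edge $e$. We claim that its contribution has modulus at most

$$n^{-2t\ell}\,\|c\|_F^{2t}\prod_e\mathbb E\zeta^{m_e},\tag{7}$$

for a fixed scalar variable $\zeta$ with mean zero, variance one and nonnegative moments. Note that each copy of $c$ uses any site edge at most once, because its two paths have no common edge.

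In the Gaussian model, take $\zeta$ standard normal. Wick's formula writes the expectation as a sum over $\prod_e\mathbb E\zeta^{m_e}$ pairings. Paired indices belong to different copies of $c$. They are joined by the cross-covariance of two isotropic vectors, which has norm at most one. This proves (7).

In the bounded variant, an edge with $m_e=1$ gives zero, and an edge with $m_e=2$ gives one such join. Suppose that $g$ and $g'$ have $D$ coordinates, each bounded by $R\ge1$. If $m_e\ge3$, fix the $m_e$ indices on that edge, at a total cost of at most $(DR)^{m_e}$. Let $\zeta$ be centered with values $\tau$ and $-1/\tau$, where $\tau=2(DR)^3$. Then $\mathbb E\zeta^2=1$, and $\mathbb E\zeta^m\ge\tau^{m-2}/2\ge(DR)^m$ for $m\ge3$. This again proves (7).

Let $W$ be the symmetric matrix with zero diagonal and independent entries distributed as $\zeta/\sqrt n$. Let $S$ be its sum over paths of length $\ell$. The bounds (7) are nonnegative, so we may drop the requirement of no common edge and obtain

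$$\mathbb E\|T_c\|^{2t}\le\|c\|_F^{2t}\ \mathbb E(\operatorname{Tr}S^{2t})^2\le\|c\|_F^{2t}\,n^2\,\mathbb E\|S\|^{4t}.$$

Apply Lemma 2(i) to one symmetric loop. It shows that $S-P_\ell(W)$ is negligible, where $P_0=1$, $P_1=x$ and $P_{\ell+1}=xP_\ell-P_{\ell-1}$. This Chebyshev polynomial is bounded by $\ell+1$ on $[-2,2]$. Moreover, $\|W\|\to2$ in probability [3], with sub-Gaussian fluctuations on the scale $n^{-1/2}$ [7].

For $t=\lceil\log n\rceil$ and large $n$, it follows that $\mathbb E\|S\|^{4t}\le(\ell+2)^{4t}$. Since $n^2\le e^{2t}$, Markov's inequality bounds the failure probability by $(e/3)^{2t}$, which tends to zero. ∎
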